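# Beyond Selection Exclusion: Causal Fusion with Cross-Arm Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized controlled trial (RCT) may enroll an unrepresentative population, while an observational study (OBS) of the target population may be confounded. A recent theorem identifies target treatment effects under both biases, using a complete shadow variable that is excluded from trial selection. We identify these effects while allowing that variable to affect selection directly. The RCT reveals which functions of the treated and control outcomes have equal conditional means. Under a completeness condition linking the two arms, each such pair turns the confounded OBS outcomes into a valid calibration equation. These equations identify the projection of the selection density ratio onto a subspace determined by the RCT. Target effects are identified if either the ratio or the outcome lies in this subspace. For square-integrable ratios, the first alternative is strictly weaker than shadow exclusion and also covers ignorable selection. The completeness condition holds generically under arbitrary confounding, and a binary auxiliary variable suffices when the outcome has finitely many levels. We also derive the sharp identified set.

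## 1 Introduction

Data fusion uses a trial to remove confounding from a study of the population of interest. Most methods assume that trial results carry over to that population at equal covariate values. This can fail when people enroll for reasons related to their potential outcomes.

The paper introducing Causal Fusion with Shadow Calibration (CFSC; Anonymous, 2026) addresses this failure with a shadow variable $Z$. Its Theorem 1 identifies target effects under two main conditions. *Selection exclusion* requires $Z$ to be independent of participation given the covariates and either one of the potential outcomes. *Completeness* requires an integral equation in each arm to have a unique solution.

Exclusion is demanding. In a training trial, prior earnings are a natural shadow for later earnings, but they may also influence who enrolls. Even without a direct effect, exclusion typically fails when enrollment depends on a latent trait that the outcome reflects with noise. Section 5.1 shows that the recovered effect can then have the wrong sign.

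We start from two observations about the CFSC theorem. First, it never uses the OBS outcomes. Second, its two integral equations have the same right-hand side, so the selection density ratios of the two arms have equal conditional means in the trial. Under a cross-arm completeness condition, two functions with this property also have equal means within each OBS treatment group. The outcome that a unit reveals can then stand in for the one it hides. This gives enough equations to recover the ratios separately at every value of $Z$.

We make three contributions.

- **Identification without exclusion.** One formula identifies target effects under shadow exclusion, under ignorable selection, and under selection that depends jointly on outcomes and $Z$ (Theorem 1). The CFSC theorem is the case that uses only one of our equations per arm. In a nonparametric latent-index model, selection may depend on the index and on $Z$ in any way (Corollary 1).
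- **Generic removal of completeness.** Our completeness condition holds for generic trial populations, whatever the OBS treatment rule. For any bounded selection mechanism, exclusion generically implies our hypotheses (Theorem 2).
- **Sharpness.** Our equations and one inequality per arm exhaust the information in the data. On finite spaces, our class of density ratios is a maximal identified linear class (Theorem 3).

Our completeness condition is not implied by that of CFSC at every law. Section 5.3 shows that some such change is unavoidable for any theorem that also covers ignorable selection.

## 2 Related Work

### 2.1 Data Fusion

Experimental grounding corrects confounding when trial effects are transportable (Kallus et al., 2018). Lanners et al. (2025) give bounds when transportability and unconfoundedness both fail. Su et al. (2026) obtain point identification under shifted latent effect modifiers. They use two proxies, one of them excluded from selection, and assume that bridge functions exist. We use one auxiliary variable and do not exclude it. Our step from an observable moment equality to a latent one is the standard proximal argument of Miao et al. (2018).

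Using one potential outcome to learn about the other also has precedents. Zhang et al. (2023) transport several trials to an untreated population by assuming that $\mathbb E[Y(1)\mid Y(0),X]$ is invariant. Wu & Mao (2025) identify an invariant transition law from several trials, and Shahn & Madigan (2025) replace the trials by covariate strata. Changes-in-changes transfers a monotone map between groups (Athey & Imbens, 2006). Our condition (O) below is closest to these ideas. Our condition (T) requires no invariant regression or map between the outcomes.

### 2.2 MNAR Identification

Shadow variables identify data missing not at random (MNAR) under exclusion and completeness (d'Haultfoeuille, 2010; Miao et al., 2015). The strongest refinements we know concern completeness. Li et al. (2023) identify a mean when the outcome is orthogonal to the null space of the recovery operator. Chen et al. (2026) give sharp linear-programming bounds for discrete outcomes and treat violations of exclusion by sensitivity analysis. Point identification in these works relies on exclusion. We can relax it because data fusion supplies a second arm and observed target outcomes.

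Our projection is a form of minimum-distance calibration (Deville & Särndal, 1992), and its error has the product form familiar from omitted-variable analysis (Chernozhukov et al., 2021). Theorem 2 draws on the ideas of generic completeness (Andrews, 2017) and generic faithfulness (Meek, 1995).

## 3 Theory

### 3.1 Problem Setup

Let $S\in\{\mathrm{RCT},\mathrm{OBS}\}$ be the source, $A\in\{0,1\}$ the treatment, and $Y(0),Y(1)$ the real potential outcomes. The covariates $X$ and the auxiliary variable $Z$ take values in standard Borel spaces, and $V=(X,Z)$. Both sources record $(V,A,Y)$. Subscripts $R$ and $O$ denote conditioning on the source. Expectations without a subscript refer to the pooled population.

**Definition 1 (Target effects).** Put $\mu_a(x)=\mathbb E_O[Y(a)\mid X=x]$. The estimands are the conditional effect $\tau=\mu_1-\mu_0$ and the average effect $\psi=\mathbb E_O[\tau(X)]$.

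**Assumption 1 (Basic conditions).**

(i) *Consistency.* $Y=Y(A)$.

(ii) *Randomization.* In the RCT, $A\perp\!\!\!\perp\{Y(0),Y(1),Z\}\mid X$ and $0<P_R(A=1\mid X)<1$.

(iii) *Support.* For each $a$, the OBS law of $(V,Y(a))$ has a density $\rho_a(v,y)$ with respect to its RCT law $P_a$.

We call $\rho_a$ the *tilt*. The law $P_a(dv,dy)=P_R(dv)P_R(dy\mid V=v,A=a)$ is observable, and so are the following objects:

- the operator $(K_ah)(v)=\mathbb E_R[h(V,Y(a))\mid V=v]$;
- the OBS-to-RCT density ratios $w(x)$ of $X$ and $d(v)$ of $V$;
- the density $b_a$ of the measure $P_O\{(V,Y)\in\cdot\,,A=a\}$ with respect to $P_a$.

Assumption 1 alone gives

$$\rho_a\ge b_a,\qquad K_a\rho_a=d. \tag{1}$$

Selection exclusion is the condition

$$Z\perp\!\!\!\perp S\mid X,Y(a),\qquad a=0,1. \tag{SE}$$

Equivalently, neither tilt depends on $z$. The CFSC hypotheses imply Assumption 1 and (SE). They also require $K_a$ to be injective on a specified class of $z$-free tilts, so that (1) determines $\rho_a$. We assume neither (SE) nor this injectivity.

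### 3.2 Identification

A *test class* $\mathcal H$ is a specified set of pairs $g=(g_0,g_1)$ of functions of $(x,y)$, with $g_a\in L^2(P_a)$, that contains $(1,1)$. The main choice is the class $\mathcal H_{\rm all}$ of all such pairs. We also use the class $\mathcal H_{\rm ind}$ of pairs of indicators and the trivial class $\mathcal H_{\rm const}=\{(1,1)\}$.

**Definition 2 (Matched pairs and shared space).** A pair $g\in\mathcal H$ is *matched* if $K_0g_0=K_1g_1$ almost surely in the RCT. The *shared space* of arm $a$ is

$$\mathcal S_a=\overline{\operatorname{span}}\{k(v)g_a(x,y):\ k\text{ bounded},\ g\text{ matched}\}\subseteq L^2(P_a).$$

Let $\Pi_a$ be the orthogonal projection onto $\mathcal S_a$.

These objects depend only on the observed RCT law.

**Assumption 2 (Cross-arm completeness on $\mathcal H$).** Each $g_a(X,Y(a))$ with $g\in\mathcal H$ is integrable in the OBS, and there is a random element $U$ with the following properties.

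(i) $Y(a)\perp\!\!\!\perp(Z,S,A)\mid X,U$ for each $a$.

(ii) For each $g\in\mathcal H$, the contrast $\phi_g=\mathbb E[g_1(X,Y(1))-g_0(X,Y(0))\mid X,U]$ satisfies

$$\mathbb E_R[\phi_g\mid V]=0\ \text{a.s.}\quad\Longrightarrow\quad\phi_g=0\ \text{a.s. in both sources}. \tag{2}$$

The integrability is automatic if the tilts are square integrable or the test functions are bounded. Part (i) can always be met by $U=(Y(0),Y(1))$, so the content lies in (ii).

Call $Z$ *complete for $U$* if $\mathbb E_R[\phi(X,U)\mid V]=0$ forces $\phi=0$ in the RCT for every square-integrable $\phi$. Call it *boundedly complete* if this holds for bounded $\phi$. Part (ii) holds if $Z$ is complete for $U$ and the OBS law of $(X,U)$ is absolutely continuous with respect to its RCT law. Participation and OBS treatment may both depend on $U$ and on $Z$.

Below, $y$ also denotes the function $(v,y)\mapsto y$.

**Theorem 1 (Identification without selection exclusion).** *Let Assumptions 1 and 2 hold.*

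*(a) For every matched pair $g$ and each arm $a$,*

$$K_a(\rho_ag_a)=K_0(b_0g_0)+K_1(b_1g_1). \tag{3}$$

*For the remaining parts, suppose that $\rho_a$ and $y$ belong to $L^2(P_a)$ for both arms.*

*(b) The equations (3) have exactly one solution in $\mathcal S_a$, namely $\rho_a^\star=\Pi_a\rho_a$. Hence*

$$\mu_a^\star(x)=\frac{\mathbb E_{P_a}[\rho_a^\star\,y\mid X=x]}{w(x)}$$

*is identified. For OBS-almost every $x$,*

$$\mu_a(x)-\mu_a^\star(x)=\frac{\mathbb E_{P_a}[(\rho_a-\Pi_a\rho_a)(y-\Pi_ay)\mid X=x]}{w(x)}. \tag{4}$$

*(c) The effects $\tau=\mu_1^\star-\mu_0^\star$ and $\psi$ are identified if each arm satisfies at least one of*

$$\textbf{(T)}\ \ \rho_a\in\mathcal S_a,\qquad\qquad\textbf{(O)}\ \ y\in\mathcal S_a.$$

*Under (T), the entire OBS law of $(V,A,Y(a))$ is identified.*

*(d) Condition (T) holds in both arms under (SE) whenever $(\rho_0,\rho_1)\in\mathcal H$, which is automatic for $\mathcal H_{\rm all}$. It also holds under ignorable selection, $Y(a)\perp\!\!\!\perp S\mid V$.*

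**Relation to the CFSC theorem.** With $\mathcal H_{\rm const}$, Assumption 2 always holds and (3) reduces to $K_a\rho_a=d$. Under (SE), this is the CFSC recovery equation multiplied by $w(x)$. The CFSC theorem is thus the case of part (a) in which this one equation has a unique solution in a specified class.

With $\mathcal H_{\rm all}$, parts (c) and (d) weaken (SE) to (T). If each $(r_0^j,r_1^j)$ is a pair of square-integrable tilts allowed by (SE), then (T) allows

$$\rho_a(x,z,y)=\sum_{j=1}^J k_j(x,z)\,r_a^j(x,y)$$

for any bounded $k_j$. The dependence of selection on outcomes may therefore change freely with $z$. None of these functions needs to be known. Under (T), exclusion itself becomes checkable, since it holds exactly when both $\rho_a^\star$ are free of $z$.

In many models the matched pairs are so rich that selection needs no restriction beyond overlap.

**Corollary 1 (Unrestricted selection in a latent-index model).** *Let Assumption 1(i)–(ii) hold, and let*

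$$Y(a)=T_a(X,U+\varepsilon_a),$$

*where $U$ is real and $T_a$ is an unknown Borel function that is one-to-one in its last argument. Let $\varepsilon_a$ be independent of $(V,U,S,A)$, with an unknown characteristic function that is nonzero on a dense set. Suppose that $Z$ is boundedly complete for $U$, and that the OBS law of $(V,U)$ is absolutely continuous with respect to its RCT law. Then the OBS law of $(V,A,Y(a))$ is identified for both arms. So are $\tau$ and $\psi$ when the target means exist.*

The CFSC simulation is the case $\varepsilon_0=\varepsilon_1=0$. Its effects remain identified after adding Gaussian outcome noise, with no appeal to exclusion.

The corollary also covers instruments for source selection, which the CFSC paper proposes as future work. Let $Z\perp\!\!\!\perp U\mid X$ in the pooled population, let $Z$ have a positive conditional density on $\mathbb R$, and let

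$$P(S=\mathrm{RCT}\mid V,U)=\operatorname{expit}\{\eta(X)+\alpha U+\gamma Z\},\qquad\alpha\gamma\ne0.$$

If $\phi$ is bounded and $\mathbb E_R[\phi\mid V]=0$, then $\int\phi(x,u)\operatorname{expit}\{\eta(x)+\alpha u+\gamma z\}P(du\mid x)=0$ for almost every $x$ and all $z$. Differentiating in $z$ gives a convolution with the logistic density, whose Fourier transform has no zeros. Hence $\phi=0$, and $Z$ is boundedly complete.

### 3.3 Generic Identification

We now take $U=(Y(0),Y(1))$, so that OBS treatment is entirely arbitrary, as it is in CFSC.

Fix a law $\lambda$ of $(X,Y(0),Y(1))$ with square-integrable outcomes and any support, a law $\nu$ of $Z$, and $M>1$. Let $\mathcal P$ be the set of probability densities $p$ with respect to $\lambda\otimes\nu$ such that $1/M\le p\le M$. It is a complete metric space under the $L^2$ distance. A subset is *meagre* if it is a countable union of nowhere dense sets, and *generic* if its complement is meagre. Generic sets are dense by Baire's theorem.

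A *selection mechanism* is a bounded positive function $\omega(x,y_0,y_1,z)$. The RCT population has density $p$, and the OBS population has density proportional to $\omega p$. Thus $\omega$ is proportional to the odds of OBS membership.

**Definition 3 (Arm-neutral selection).** The mechanism $\omega$ is *arm-neutral* if there are functions $\omega_0,\omega_1$ such that $\omega=\omega_0(x,y_0,z)=\omega_1(x,y_1,z)$ almost everywhere under $\lambda\otimes\nu$.

Such a mechanism may depend on $V$ and on any feature that can be read from either potential outcome. These features form the common part of the two outcomes in the sense of Gács & Körner (1973).

**Theorem 2 (Generic identification).** *Let Assumption 1(i)–(ii) hold, and consider either of two cases:*

1. *$Z$ is not confined to finitely many values, and $\mathcal H$ is $\mathcal H_{\rm all}$ or $\mathcal H_{\rm ind}$;*
2. *$Z$ is not constant, the outcomes take finitely many values, and $\mathcal H=\mathcal H_{\rm ind}$.*

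*Then the following statements hold.*

*(a) There is a generic set $\mathcal P^\circ\subseteq\mathcal P$ on which Assumption 2 holds for every selection mechanism and every OBS treatment rule.*

*(b) Every arm-neutral mechanism satisfies (T) in both arms. For $p\in\mathcal P^\circ$, Theorem 1 therefore identifies $\tau$ and $\psi$.*

*(c) If a mechanism satisfies (SE) for a non-meagre set of $p$, then it is arm-neutral and does not depend on $z$.*

Part (c) shows that exclusion, unless it arises from a cancellation special to $p$, consists of two restrictions: arm-neutrality and the absence of a direct effect of $Z$. Parts (a) and (b) show that the first restriction alone generically suffices, with no separate completeness assumption. The identification formula does not involve $\lambda$, $\nu$ or $\omega$.

### 3.4 Sharpness

**Theorem 3 (Sharp identified set).** *Fix an observed law generated under Assumption 1.*

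*(a) Let $\tilde\rho_0,\tilde\rho_1$ satisfy $\tilde\rho_ag_a\in L^1(P_a)$ for all $g\in\mathcal H$. They are the tilts of some law that satisfies Assumptions 1 and 2 and generates the observed law if and only if $\tilde\rho_a\ge b_a$ and $\tilde\rho_a$ solves (3), for both arms. If they are bounded, this law can be chosen so that $(V,U)$ has a bounded OBS-to-RCT density ratio.*

*For the remaining parts, let the true law satisfy Assumption 2, with $y\in L^1(P_a)$, bounded tilts, and $\rho_a-b_a\ge\epsilon>0$.*

*(b) Among laws with bounded tilts, Assumptions 1 and 2 alone identify $\psi$ if and only if $y$ lies in the $L^1(P_a)$-closure of $\mathcal S_a$ for both arms.*

*(c) If $V$ and $Y$ take finitely many values and (T) holds, then $\rho_a$ is not identified within any linear space strictly containing $\mathcal S_a$.*

*(d) Suppose that $V,Y,U$ take finitely many values, $\mathcal H=\mathcal H_{\rm all}$, and $Z$ is complete for $U$. Suppose also that every value of $(V,U,A)$ has positive probability in both sources. Then (b) and (c) remain true among laws in which $Z$ is complete for $U$.*

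Applying part (a) to $\mathcal H_{\rm const}$ and $z$-free tilts shows that (1) is sharp under exclusion alone. This is the data-fusion counterpart of the program of Chen et al. (2026). It allows general outcomes and adds the constraint $\rho_a\ge b_a$ supplied by the OBS outcomes. All proofs are in Appendix A.

## 4 Methodology

When $V$ and $Y$ take finitely many values, Theorem 1 gives a closed-form procedure, which we call *cross-arm calibration*. Fix $x$ with positive OBS probability.

**Matching.** Let $C_a$ be the matrix with $(z,y)$ entry $P_a(x,z,y)$, and put $G=[C_0,-C_1]$. A pair is matched at $x$ exactly when $Gg=0$. For $\mathcal H_{\rm all}$, set $N=I-G^+G$, where $+$ denotes the pseudoinverse. For $\mathcal H_{\rm ind}$, let the columns of $N$ be the matched indicator pairs. Let $N_0,N_1$ be the two row blocks of $N$.

**Calibration.** Let $D_{a,z}$ be the diagonal matrix formed from row $z$ of $C_a$. Let $o_{a,z}$ be the vector with entries $P_O(X=x,Z=z,A=a,Y=y)$. Then, on cells of positive probability,

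$$\rho_a^\star(x,z,\cdot)=N_a\,(N_a^\top D_{a,z}N_a)^+\,(N_0^\top o_{0,z}+N_1^\top o_{1,z}). \tag{5}$$

**Estimation.** Take independent i.i.d. samples from the two sources, and let $n$ be the smaller sample size. Replace probabilities by their plug-in estimates. Before forming $N$ and each pseudoinverse, set singular values below $n^{-1/4}$ to zero. For $\mathcal H_{\rm ind}$, retain the pairs with $\|\widehat Gg\|\le n^{-1/4}$. Substitution into $\mu_a^\star$ gives $\widehat\mu_a$.

**Proposition 1 (Consistency).** *Under Assumptions 1 and 2, $\widehat\mu_a(x)-\mu_a^\star(x)=O_p(n^{-1/2})$. If each arm satisfies (T) or (O), the plug-in estimators of $\tau$ and $\psi$ converge at the same rate.*

This guarantee is pointwise in the data-generating law.

## 5 Examples

The following comparisons are exact population calculations. We suppress $X$.

### 5.1 Noisy Outcomes and Direct Selection

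In the RCT, let $(U,Z)$ be standard bivariate normal with correlation $\kappa\in(0,1)$. In the OBS, keep the covariance and shift the mean to $(\delta,s)$, where $s=\kappa\delta+\gamma$. The parameter $\gamma$ measures direct selection on $Z$. Let OBS treatment depend on $(U,Z)$ in any way.

Set $Y(a)=\beta_aU+\sigma\varepsilon_a$ with independent standard normal errors. We use the loadings $\beta_0=1$ and $\beta_1=3/2$ of the CFSC simulation, so the true effect is $\psi=\delta/2$.

| Identification formula | Value for $\psi$ |
|---|---|
| RCT alone | $0$ |
| Reweighting on $Z$ | $\kappa s/2$ |
| CFSC recovery equation | $(\delta+\gamma/\kappa)(1/2-\sigma^2/3)$ |
| Cross-arm calibration | $\delta/2$ |

For the third row, $d(z)\propto e^{sz}$. The $z$-free solution of $K_a\rho_a=d$ is proportional to $\exp\{sy/(\kappa\beta_a)\}$ and gives mean $s(\beta_a^2+\sigma^2)/(\kappa\beta_a)$. Even at $\gamma=0$, the resulting effect has the wrong sign when $\sigma^2>3/2$ and $\delta\neq0$.

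For the last row, the pair $(3y/2,\,y)$ is matched. Equation (3) then gives $\psi=\mathbb E_O[AY/3+(1-A)Y/2]=\delta/2$.

### 5.2 An Ordinal Outcome with a Binary Auxiliary Variable

Let the outcome have four levels. Suppose treatment can move a unit within $\{1,2\}$ or within $\{3,4\}$, but not between these groups. The analyst does not know the grouping. Participation depends on the group and on a binary $Z$ in any way, and OBS treatment is arbitrary.

Here (SE) generally fails, and $K_a$ is not injective on functions of $y$. Outside finitely many hyperplanes of trial laws, the matched indicators are exactly those of unions of the two groups. With $\mathcal H_{\rm ind}$, condition (O) then fails, but Assumption 2 and (T) hold. Both target outcome laws are identified.

### 5.3 Completeness Within Each Arm Is Not Enough

Let $Z,Y(a)\in\{-1,1\}$. In the RCT, let $Z$ be uniform and $\mathbb E_R[Y(a)\mid Z]=(2a-1)Z/2$. Both $K_a$ are injective on functions of $y$. Let $\rho_a=1+z/8$, and assign OBS treatment by a fair coin. Selection is ignorable given $Z$, and $\psi=1/8$.

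Now put $\tilde\rho_a=1+(2a-1)y/4$. Then $K_a\tilde\rho_a=1+z/8$ and $\tilde\rho_a\ge3/4>9/16\ge b_a$. By Theorem 3(a) with $\mathcal H_{\rm const}$, a second law with these tilts generates the same observed data. It satisfies all the CFSC hypotheses and has $\psi=1/2$.

No point-identified model can therefore contain both every CFSC law and every law with selection ignorable given $V$, even when both operators are injective.

## 6 Conclusion

Confounded OBS outcomes carry information about trial selection, and functions matched across the two arms extract it. Under cross-arm completeness, shadow exclusion can be weakened to a condition that allows direct selection on the auxiliary variable. In latent-index models it can be dropped altogether.

The result has limits. Cross-arm completeness is generic but is not verifiable from the observed data. Condition (T) remains a substantive restriction when the shared space is small. We have also established an estimation rate only for finite spaces, and estimation with continuous variables remains open.

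## A Proofs

### A.1 Proof of Theorem 1

**(a)** Let $g$ be matched, and put $\Delta=g_1(X,Y(1))-g_0(X,Y(0))$. Applying Assumption 2(i) to each term gives

$$\mathbb E[\Delta\mid V,U,S,A]=\phi_g.$$

Hence $\mathbb E_R[\phi_g\mid V]=K_1g_1-K_0g_0=0$. By (2), $\phi_g=0$ in the OBS, so $\mathbb E_O[\Delta\mid V,A]=0$.

By consistency, $g_a(X,Y(a))-g_A(X,Y)=(2a-1)\mathbf 1\{A\ne a\}\Delta$. For every bounded $k$, it follows that

$$\int\rho_a\,k\,g_a\,dP_a=\mathbb E_O[k(V)g_a(X,Y(a))]=\mathbb E_O[k(V)g_A(X,Y)]=\sum_{j=0}^1\int b_j\,k\,g_j\,dP_j. \tag{6}$$

The laws $P_0$ and $P_1$ have the same $V$-marginal. Equality of the outer terms of (6) for all bounded $k$ is therefore equivalent to (3).

**(b)** By (6), a function in $L^2(P_a)$ solves (3) exactly when its difference from $\rho_a$ is orthogonal to every generator of $\mathcal S_a$. The solution set is thus $\rho_a+\mathcal S_a^\perp$, which meets $\mathcal S_a$ only at $\Pi_a\rho_a$. Both $\mathcal S_a$ and the equations are determined by the observed law, so $\rho_a^\star$ and $\mu_a^\star$ are identified.

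The space $\mathcal S_a$ is closed under multiplication by bounded functions of $v$. For bounded $k(x)$, we therefore have $k\,\Pi_ay\in\mathcal S_a$, and

$$\mathbb E_R[k\,w\,(\mu_a-\mu_a^\star)]=\int(\rho_a-\rho_a^\star)\,k\,y\,dP_a=\int(\rho_a-\rho_a^\star)\,k\,(y-\Pi_ay)\,dP_a.$$

Since $k$ is arbitrary and $w>0$ almost surely in the OBS, this proves (4).

**(c)** Either condition makes one factor in (4) vanish. Under (T), $\rho_a=\rho_a^\star$. The OBS law of $(V,Y(a))$ then has the identified density $b_a$ on $\{A=a\}$ and $\rho_a^\star-b_a$ on $\{A\ne a\}$.

**(d)** Under (SE), each $\rho_a$ is a function of $(x,y)$, and $K_0\rho_0=d=K_1\rho_1$ by (1). So $(\rho_0,\rho_1)$ is itself a matched pair, which gives (T). Under ignorability, $\rho_a=d(v)$. This is the $L^2$ limit of its truncations, which lie in $\mathcal S_a$ because $(1,1)$ is matched. ∎

### A.2 Proof of Corollary 1

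Let $\mathcal H$ consist of all bounded pairs. Independence of $\varepsilon_a$ gives Assumption 2(i). Overlap in $(V,U)$ then gives Assumption 1(iii), and together with bounded completeness it gives Assumption 2(ii).

Put $W_a=U+\varepsilon_a$, and let $\varphi_a$ be the characteristic function of $\varepsilon_a$. By the Lusin–Souslin theorem, an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse. Hence $W_a=L_a(X,Y(a))$ for a Borel function $L_a$. For real $t$, define

$$g_a^t(x,y)=\varphi_{1-a}(t)\exp\{itL_a(x,y)\}.$$

For both arms, $K_ag_a^t=\varphi_0(t)\varphi_1(t)\,\mathbb E_R[e^{itU}\mid V]$. The real and imaginary parts of $g^t$ are therefore matched.

Let $\tilde\rho_a$ be the tilt of any other law that satisfies Assumptions 1 and 2 and has the same observed law. Put $h=\tilde\rho_a-\rho_a\in L^1(P_a)$. By (6),

$$\mathbb E_R[h(V,Y(a))\,k(V)\,e^{itW_a}]=0$$

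for every bounded $k$ and every $t$ with $\varphi_{1-a}(t)\ne0$. By continuity, this holds for all $t$.

Uniqueness of Fourier transforms of finite signed measures gives $\mathbb E_R[h\,k(V)\mathbf 1_B(W_a)]=0$ for all Borel $B$. Since $h(V,Y(a))$ is a function of $(V,W_a)$, it vanishes. Thus $\rho_a$ is identified, and the conclusion follows as in Theorem 1(c). ∎

### A.3 Proof of Theorem 2

Integrals without a stated measure are with respect to $\lambda\otimes\nu$. Fix an increasing sequence of finite partitions $\mathcal D_n$ that generates the σ-field of $Z$. Let $f^{(n)}$ be obtained by averaging $f$ in $z$, under $\nu$, over each cell. By martingale convergence, $f^{(n)}\to f$ in $L^2(\lambda\otimes\nu)$.

Call $p\in\mathcal P$ *strict* if it is bounded away from both $1/M$ and $M$. For $0<\theta<1$, the density $(1-\theta)p+\theta$ is strict, so strict densities are dense in $\mathcal P$.

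**(a)** Take $U=(Y(0),Y(1))$, so that $\phi_g=g_1(x,y_1)-g_0(x,y_0)\in L^2(\lambda)$. The condition $\mathbb E_R[\phi\mid V]=0$ is equivalent to

$$\int\phi\,k\,p=0\quad\text{for all bounded }k(v). \tag{7}$$

It suffices to show that, for generic $p$, every $\phi_g$ satisfying (7) vanishes $\lambda$-almost everywhere.

*Case 1.* Let $(e_j)$ be a dense sequence of bounded functions in $L^2(\lambda)$. Let $E_j$ be the set of $p$ for which (7) has a solution $\phi\in L^2(\lambda)$ with $\|\phi\|\le1$ and $\langle\phi,e_j\rangle\ge1$. If (7) has a solution of norm one, then $p\in E_j$ for any $e_j$ within distance one of $2\phi$. It therefore suffices to show that each $E_j$ is closed and has empty interior.

Let $p_n\in E_j$ converge to $p$, with solutions $\phi_n$. Along a subsequence, $\phi_n$ converges weakly to some $\phi$ with $\|\phi\|\le1$ and $\langle\phi,e_j\rangle\ge1$. Moreover,

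$$\int\phi\,k\,p=\int(\phi-\phi_n)\,k\,p+\int\phi_n\,k\,(p-p_n)\longrightarrow0.$$

So $p\in E_j$, and $E_j$ is closed.

Any $p$ can be approximated by a strict density $p'=(1-\theta)p^{(n)}+\theta$. Since $L^2(\nu)$ is infinite dimensional, some cell of $\mathcal D_n$ splits into two sets of positive measure. Hence there is a bounded nonzero $\xi(z)$ with mean zero on every cell. For small $t\ne0$, the function $p''=p'+te_j\xi$ belongs to $\mathcal P$. For every $\phi$ with $\langle\phi,e_j\rangle\ge1$,

$$\int\phi\,\xi\,p''=t\,\langle\phi,e_j\rangle\,\|\xi\|^2\ne0.$$

Thus $p''\notin E_j$, and $E_j$ has empty interior.

*Case 2.* There are finitely many contrasts $\phi=\mathbf 1_{B_1}(y_1)-\mathbf 1_{B_0}(y_0)$. For each, define

$$R_p\phi(x,z)=\mathbb E_\lambda[\phi\,p(\cdot,z)\mid X=x],$$

$$J_\phi(p)=\{x:\ \mathbb E_\lambda[\phi^2\mid X=x]>0,\ \ R_p\phi(x,\cdot)=0\ \ \nu\text{-a.e.}\}.$$

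Let $E_{\phi,j}=\{p:\lambda(X\in J_\phi(p))\ge1/j\}$.

If $p_n\to p$, then along a subsequence $R_{p_n}\phi(x,\cdot)\to R_p\phi(x,\cdot)$ in $L^2(\nu)$ for almost every $x$. Along that subsequence, $\limsup_nJ_\phi(p_n)\subseteq J_\phi(p)$ up to a null set. The reverse Fatou lemma shows that $E_{\phi,j}$ is closed.

Now let $p$ be strict, and let $\xi(z)$ be bounded and nonzero with mean zero. For small $t$, we have $p_t=p+t\phi\xi\in\mathcal P$ and

$$R_{p_t}\phi=R_p\phi+t\,\mathbb E_\lambda[\phi^2\mid X=x]\,\xi(z).$$

The sets $J_\phi(p_t)$ are therefore disjoint for distinct $t$, so all but countably many are null. Hence $E_{\phi,j}$ has empty interior.

Outside the union of the $E_{\phi,j}$, every $J_\phi(p)$ is null. For $g\in\mathcal H_{\rm ind}$, each $x$-section of $\phi_g$ is one of the finitely many contrasts. Condition (7) says that $R_p\phi_g=0$, which then forces $\mathbb E_\lambda[\phi_g^2\mid X]=0$.

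**(b)** We may take $\omega_0,\omega_1$ bounded. Arm-neutrality gives $\rho_a=\omega_a/\int\omega p$. For a cell $D\in\mathcal D_n$ of positive measure, let $c_{D,a}(x,y)$ be the $\nu$-average of $\omega_a(x,y,\cdot)$ over $D$. By Fubini's theorem, $c_{D,0}(X,Y(0))=c_{D,1}(X,Y(1))$ almost surely.

For every interval $I$, the pair $(\mathbf 1_I\circ c_{D,0},\ \mathbf 1_I\circ c_{D,1})$ is therefore matched. Each $c_{D,a}$ is a uniform limit of linear combinations of these indicators. It follows that

$$\omega_a^{(n)}=\sum_D\mathbf 1_D(z)\,c_{D,a}\in\mathcal S_a.$$

Since $p\le M$, these functions converge to $\omega_a$ in $L^2(P_a)$. This proves (T).

**(c)** Fix $a$. The tilt is proportional to

$$q_p=\frac{\mathbb E_{\lambda\otimes\nu}[\omega p\mid V,Y(a)]}{\mathbb E_{\lambda\otimes\nu}[p\mid V,Y(a)]}.$$

The map $p\mapsto q_p$ is continuous into $L^2(\lambda\otimes\nu)$, because $\omega$ is bounded and $1/M\le p\le M$. The set $F$ of densities satisfying (SE) is therefore closed. If $F$ is not meagre, it has an interior point $p$, which we may take to be strict.

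Put $e=\omega-q_p$, so that $\mathbb E_p[e\mid V,Y(a)]=0$. Choose $B$ with $0<\nu(B)<1$. For small $t\ne0$, the density $p_t=p\{1+te\mathbf 1_B(z)\}$ lies in $F$, and

$$q_{p_t}-q_p=t\,\mathbf 1_B(z)\,\mathbb E_p[e^2\mid V,Y(a)].$$

The left side does not depend on $z$, and the right side vanishes for $z\notin B$. By Fubini's theorem, both sides vanish almost everywhere. Repeating the argument with the complement of $B$ gives $e=0$. Thus $\omega=q_p$ is a function of $(x,y_a)$ alone. This holds for both arms. ∎

### A.4 Proof of Theorem 3

**(a)** Necessity follows from (1) and Theorem 1(a). For sufficiency, choose $c\ge0$ with $c\tilde\rho_a\le1$ for both arms, taking $c>0$ if the functions are bounded. Define the nonnegative functions

$$f_{a,a}=b_a,\qquad f_{a,1-a}=\tilde\rho_a-b_a,\qquad f_{a,*}=1-c\tilde\rho_a.$$

For every matched $g$,

$$K_0(f_{0,j}g_0)=K_1(f_{1,j}g_1),\qquad j\in\{0,1,*\}. \tag{8}$$

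Indeed, for $j\in\{0,1\}$, equation (3) shows that both sides equal $K_j(b_jg_j)$. For $j=*$, combine $K_0g_0=K_1g_1$ with the fact that the right side of (3) does not depend on $a$.

Taking $g=(1,1)$ shows that $m_j=K_af_{a,j}$ does not depend on $a$. Also $cm_0+cm_1+m_*=1$. Construct a law with a label $L\in\{0,1,*\}$ as follows.

- In the RCT, give $V$ its observed law. Draw $L$ with probabilities $(cm_0,cm_1,m_*)$ evaluated at $V$. Randomize $A$ with the observed propensity given $X$.
- In the OBS, give $(V,L=j)$ the law $m_j(v)P_R(dv)$ for $j\in\{0,1\}$, and set $A=L$. Since $m_j=K_jb_j$, this is the observed law of $(V,A)$.
- Given $(V,L)=(v,j)$, and regardless of $(S,A)$, draw the two potential outcomes independently from the laws $f_{a,j}(v,y)P_a(dy\mid v)/m_j(v)$. Set $Y=Y(A)$.

In the RCT, $(V,Y(a))$ has $P_a$-density $cf_{a,0}+cf_{a,1}+f_{a,*}=1$. In the OBS, it has density $b_a$ on $\{A=a\}$ and density $\tilde\rho_a$ overall. So Assumption 1 holds, the observed law is reproduced, and the tilts are as required.

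Take $U=(Z,L)$. Assumption 2(i) holds by construction. At $(V,L)=(v,j)$,

$$\phi_g=\frac{K_1(f_{1,j}g_1)(v)-K_0(f_{0,j}g_0)(v)}{m_j(v)}.$$

If $\mathbb E_R[\phi_g\mid V]=0$, then $g$ is matched, and (8) gives $\phi_g=0$ in both sources. This verifies Assumption 2(ii). If $c>0$, the density ratio of $(V,U)$ is at most $1/c$.

**(b)** Two bounded solutions of (3) differ by a bounded function that annihilates $\mathcal S_a$, and hence its $L^1$-closure. If $y$ lies in that closure, the two solutions give the same target mean.

Conversely, suppose $y$ lies outside the closure for some arm $a$. The Hahn–Banach theorem gives a bounded $h\perp\mathcal S_a$ with $\int hy\,dP_a\ne0$. For small $t$, the function $\rho_a+th$ is at least $b_a$ and solves (3). Keep the other tilt fixed. Part (a) then gives a law with the same observed data and a different $\psi$.

**(c)** A strictly larger linear space contains a nonzero $h\perp\mathcal S_a$, which is bounded by finiteness. For small $t$, the tilt $\rho_a+th$ lies in that space and is attainable by part (a).

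**(d)** We attain the perturbations in (b) and (c) without changing the RCT law or the outcome kernels. Fix $v=(x,z)$, and let $F_j$ be the matrix with $(u,y)$ entry $P(Y(j)=y\mid X=x,U=u)$. By completeness, the pairs matched at $x$ form the kernel of the map $g\mapsto F_ag_a-F_{1-a}g_{1-a}$.

Let $h\perp\mathcal S_a$, and put $\eta_v(y)=h(v,y)P_a(v,y)$. The functional $g\mapsto\eta_v^\top g_a$ vanishes on this kernel, so it lies in the range of the transposed map. Hence there is a vector $\zeta_v$ with

$$F_a^\top\zeta_v=\eta_v,\qquad F_{1-a}^\top\zeta_v=0.$$

Add $t\zeta_v(u)$ to $P_O(V=v,U=u,A=1-a)$, for every $v$ and $u$. For small $t$, all probabilities stay positive. The second identity shows that the observed law and the total mass are unchanged. The first shows that $\rho_a$ becomes $\rho_a+th$. Completeness is preserved because the RCT law is unchanged. ∎

### A.5 Proof of Proposition 1

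At $(x,z)$, the elements of $\mathcal S_a$ are the vectors $N_a\theta$, up to cells of probability zero. For such a vector, (3) becomes

$$N_a^\top D_{a,z}N_a\theta=N_0^\top o_{0,z}+N_1^\top o_{1,z}.$$

Theorem 1(b) shows that this system is solvable and that every solution gives $\rho_a^\star$. This proves (5).

All estimated cell probabilities have error $O_p(n^{-1/2})$. Suppose $\widehat B=B+O_p(n^{-1/2})$ for a fixed matrix $B$, and let $\widetilde B$ be $\widehat B$ with its singular values below $n^{-1/4}$ set to zero. By Weyl's inequality, $\widetilde B=B+O_p(n^{-1/2})$ and $\|\widetilde B^+\|=O_p(1)$, and the ranks of $\widetilde B$ and $B$ agree with probability tending to one. For matrices of equal rank, Wedin (1973) gives the spectral-norm bound

$$\|\widetilde B^+-B^+\|\le3\,\|\widetilde B^+\|\,\|B^+\|\,\|\widetilde B-B\|.$$

Hence $\widetilde B^+=B^++O_p(n^{-1/2})$.

For $\mathcal H_{\rm all}$, applying this to $G$ gives $\widehat N=N+O_p(n^{-1/2})$. For $\mathcal H_{\rm ind}$, there are finitely many candidate pairs, so $\widehat N=N$ with probability tending to one. Now apply the same argument to $N_a^\top D_{a,z}N_a$. The remaining operations are finite sums, products, and division by quantities with positive limits, which preserve the rate. Theorem 1(c) gives the claims for $\tau$ and $\psi$. ∎
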